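# Cross Decomposition with general price functions: optimal convergence rates in reflexive spaces

Claude

*Autonomous unpublished manuscript*

In this paper the convergence rates of decomposition methods are determined when resources lie in a reflexive Banach space $Z$ and prices in its dual. The blocks have convex (or convexified) Lipschitz value functions on the unit ball. In infinite dimension, the optimal errors of *Variable* and *Constraint Decomposition* after $T$ iterations are shown to be $T^{-1/q(Z)+o(1)}$ and $T^{-1/q(Z^*)+o(1)}$, where $q$ is the uniform convexity index. The main result is a *Cross Decomposition* procedure without a master program, whose gap after an even number $T$ of rounds is at most $2\beta_T/T$. Here $\beta_T$ is the unconditionality constant of $Z$-valued martingales of length $T$. For programs with sufficiently many scenarios this bound is optimal within a factor of ten, among all procedures that request arbitrary dual functions and a bounded number of primal solutions per round. Hence the rate $1/T$ is attainable uniformly in the number of scenarios if and only if $Z$ is a UMD space. Since $\beta_T(Z)=\beta_T(Z^*)$, the optimal rate is symmetric in primal and dual. All bounds count rounds of coordination, not arithmetic operations.

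*AMS Subject Classification:* 90C25, 90C48, 46B09.

*Key words:* Cross decomposition, duality theory, price functions, rate of convergence, UMD spaces.

## 1. Introduction

A program that consists of several blocks can be coordinated through quantities (Benders, 1962), through prices (Dantzig and Wolfe, 1960), or through both (Van Roy, 1983). Flippo and Rinnooy Kan (1993) extended these three approaches to general price functions, under the names *Variable*, *Constraint* and *Cross Decomposition*. They left two matters unresolved. First, their convergence theorems for the two pure methods are symmetric only when the prices are finitely parametrizable, and they argued that no more could be hoped for. Second, they could not guarantee convergence of Cross Decomposition without calls on a master program.

We shall treat both matters by asking how fast coordination can be for a given space of prices. The setting is that of convex Lipschitz value functions on the unit ball of a reflexive space. Nonconvex programs are included to the extent that the best dual bound available from a given ball of price functions is computed.

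For the pure methods the asymmetry is real. In infinite dimension, the optimal exponent of Variable Decomposition is determined by the convexity of the resource space, and that of Constraint Decomposition by the convexity of the price space (Theorem 3.1). The new part is the lower bound.

The asymmetry disappears when a block may be confronted with a general price function. We give a procedure in which the blocks take turns, each reporting one point and one cut, and in which only running sums are stored. Its error is of order $\beta_T/T$ (Theorem 4.1). Once sufficiently many scenarios are admitted, no procedure in the general class defined in Section 2 does better (Theorem 4.2). The rate $1/T$, familiar from splitting methods in Hilbert space, thus extends to all $L_p$ spaces with $1<p<\infty$. With scenarios, it characterizes the UMD spaces of harmonic analysis (Theorem 5.1). Earlier work is discussed after the results to which it relates.

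## 2. Duality framework

Let $Z\neq\{0\}$ be a real reflexive Banach space with unit ball $B$, and let $B^*$ be the unit ball of $Z^*$. A function $f:B\to\mathbb R$ is *admissible* if it is convex and 1-Lipschitz. Its conjugate
$$f^*(g)=\max_{z\in B}\{\langle g,z\rangle-f(z)\},\qquad g\in B^*,$$
is admissible on $B^*$. Since $f$ has a convex 1-Lipschitz extension to $Z$,
$$\forall z\in B\ \ \exists g\in B^*:\quad f(z)+f^*(g)=\langle g,z\rangle. \tag{1}$$
Conjugation is therefore a bijection between the admissible functions on $B$ and those on $B^*$. For two admissible *blocks* $f_1,f_2$ we consider
$$\mathrm P:\quad \min_{z\in B}\ f_1(z)+f_2(z),\qquad\qquad \mathrm D:\quad \max_{g\in B^*}\ -f_1^*(g)-f_2^*(-g). \tag{2}$$
By (1) and the minimax theorem, these programs have the same value.

To see how general programs enter, let block $i$ have an arbitrary solution set $X_i$, a cost $c_i$ that is bounded below, and a linking map $G_i:X_i\to B$. The linking constraint is $G_1(x_1)=G_2(x_2)$. If we put
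$$f_i^*(g)=\sup_{x\in X_i}\{\langle g,G_i(x)\rangle-c_i(x)\},$$
then D is the Lagrangean dual with prices in $B^*$. In particular, $Z^*$ may be a space of *nonlinear* price functions on $\mathbb R^d$, with $G_i(x)$ the evaluation at the resource vector of $x$. The value of (2) is the true optimum precisely when these prices leave no duality gap. For a recent use of nonlinear prices to close such gaps, see Zhang and Jiang (2026).

We next specify what a decomposition procedure may do. Fix an integer $K\ge1$. A *report* consists of at most $K$ pairs $(z,v)\in B\times\mathbb R$ and an arbitrary function $\phi$ on $B$. It is *valid* for $f$ if $v=f(z)$ for every pair and $\phi\le f$. Thus it contains primal solutions and a general dual solution. A *request* is a set of reports that contains a valid report for every admissible $f$. The block may answer with any valid report in the set. The following are all requests:

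- the *primal subprogram*: for given $z$, report $f(z)$ and a supporting cut with slope in $B^*$;
- the *dual subprogram*: for given $g\in B^*$, report a minimizer of $f-g$ and the corresponding cut;
- for any bounded price function $\pi$, convex or not, and any $\varepsilon>0$: report an $\varepsilon$-minimizer $z$ of $f+\pi$, with $\phi=f(z)+\pi(z)-\varepsilon-\pi$;
- any adaptive sequence of at most $K$ of these, addressed to the same block.

A *procedure with $T$ rounds* sends a request to block 1 in the odd rounds and to block 2 in the even rounds. Each request may depend on all earlier reports. Finally it outputs a point of $B$. Its *error* is the suboptimality of that point in P.

All probability spaces below are finite. Two constants of $Z$ will be needed. The *convexity index* $q(Z)\in[2,\infty]$ is the infimum of all $r\ge2$ for which there are an equivalent norm $|\cdot|$ and a $c>0$ such that $\omega=|\cdot|^r$ satisfies
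$$\omega\big(\tfrac12(y+z)\big)\le\tfrac12\omega(y)+\tfrac12\omega(z)-c\|y-z\|^r\qquad\forall y,z\in Z. \tag{3}$$
Equivalently, the norm has a modulus of convexity of power type $r$. Every $r>q(Z)$ qualifies.

The constant $\beta_T=\beta_T(Z)$ is the least $\beta$ such that
$$\Big\|\sum_{k=1}^T\sigma_k(y_k-y_{k-1})\Big\|_{L_2}\le\beta\,\|y_T\|_{L_2} \tag{4}$$
for all signs $\sigma_k=\pm1$ and all $Z$-valued martingales $y_1,\dots,y_T$, with the convention $y_0=0$. The space is called *UMD* if $\sup_T\beta_T<\infty$ (see Hytönen et al., 2016). We shall use the following known results.

**Theorem 2.1.**

(a) (Pisier, 1975.) *Let $\frac12<\gamma<1$. If $\mathbb E\|d_1+\dots+d_k\|^2=O(k^{2\gamma})$ uniformly over all martingale difference sequences with values in $B^*$, then $q(Z)\le1/(1-\gamma)$.*

(b) (Dvoretzky, 1961.) *For all $m$ and $\delta>0$, every infinite dimensional Banach space has a subspace that is $(1+\delta)$-isomorphic to Euclidean $\mathbb R^m$.*

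(c) (Fan, 1953.) *Let $U$ be compact and convex, and let $\mathcal M$ be convex. If $\Lambda:U\times\mathcal M\to\mathbb R$ is convex and lower semi-continuous in its first argument and affine in its second, then $\min_U\sup_{\mathcal M}\Lambda=\sup_{\mathcal M}\min_U\Lambda$.* □

## 3. Variable and Constraint Decomposition

An iteration of *Variable Decomposition* selects a point of $B$, by an arbitrary rule based on the past, and solves both primal subprograms there. An iteration of *Constraint Decomposition* selects $g\in B^*$ and solves the dual subprograms at $g$ and $-g$. The latter method outputs a price, whose error is measured in D. By conjugation, it is Variable Decomposition in the space $Z^*$.

**Theorem 3.1** (Optimal exponents). *Let $Z$ be infinite dimensional and $q=q(Z)$.*

(a) *For every $r>q$, there is a form of Variable Decomposition with error $O(T^{-1/r})$ after $T$ iterations.*

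(b) *Every form of Variable Decomposition has worst-case error at least $(T+1)^{-1/q}$ after $T\ge1$ iterations.*

*The same statements hold for Constraint Decomposition with $q=q(Z^*)$.*

The lower bound uses cuts that cannot be detected in advance. Let $h_1,\dots,h_n$ be random elements of $B^*$, adapted to a filtration $(\mathcal F_j)$. Call the sequence *$\eta$-hidden* if
$$\mathbb E|\langle h_j,y\rangle|\le\eta\quad\text{for all } j \text{ and all }\mathcal F_{j-1}\text{-measurable } y \text{ with values in } B.$$
Its *margin* is the least norm of a convex combination of the $h_j$. By the minimax theorem, this equals $\max_{y\in B}\min_j\langle h_j,y\rangle$.

Let $M(n)$ be the infimum of all $\mu$ such that $\Pr(\text{margin}>\mu)\to0$ as $\eta\to0$, uniformly over the $\eta$-hidden sequences of length $n$. Clearly $M(n)\le1$. Since subsequences of $\eta$-hidden sequences are $\eta$-hidden, $M$ is non-increasing.

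**Lemma 3.1.** *The worst-case error after $T$ iterations is at least $M(T+1)$.*

**Proof.** Let $n=T+1$, $\mu<M(n)$ and $\delta>0$. There is a $p_0>0$ such that, for every $\eta>0$, some $\eta$-hidden sequence has margin above $\mu$ with probability at least $p_0$. Put $f_2=0$ and
$$f_1(y)=\max_{j\le n}\{\langle h_j,y\rangle-3j\delta\}.$$
Consider the auxiliary run in which iteration $t$ is answered from the pieces $j\le t$ only. Let $y^1,\dots,y^T$ be its trial points and $y^n$ its output. Then $y^t$ is $\mathcal F_{t-1}$-measurable. Hence, with probability at least $1-n^2\eta/\delta$,
$$|\langle h_j,y^t\rangle|\le\delta\qquad\forall j\ge t.$$
For small $\eta$, this event and the event that the margin exceeds $\mu$ have an outcome in common. For that outcome the pieces $j>t$ are inactive at $y^t$, so the auxiliary run is a true run for $f_1$. Moreover, $f_1(y^n)\ge-(3n+1)\delta$ and $\min_Bf_1\le-\mu$. Now let $\delta\to0$ and $\mu\to M(n)$. □

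**Lemma 3.2** (Submultiplicativity). $M(nk)\le M(n)M(k)$.

**Proof.** Let $\lambda>M(k)$ and $\lambda'>M(n)$. Split an $\eta$-hidden sequence of length $nk$ into $n$ consecutive groups of length $k$. Let $u_i$ be a convex combination of least norm of the $i$th group. The vectors $u_i/\max\{\lambda,\|u_i\|\}$ form a $(k\eta/\lambda)$-hidden sequence.

With probability tending to one as $\eta\to0$, this sequence has margin at most $\lambda'$ and $\|u_i\|\le\lambda$ for all $i$. The original sequence then has margin at most $\lambda\lambda'$. □

**Lemma 3.3.** *If $Z$ is infinite dimensional and $q=q(Z)$, then $M(n)\ge n^{-1/q}$ for all $n\ge2$.*

**Proof.** First let $q=2$. By Theorem 2.1(b), there are $e_1,\dots,e_{nm}\in Z^*$ such that $(1-\delta)|a|_2\le\|\sum a_ie_i\|\le|a|_2$ for all $a\in\mathbb R^{nm}$. Divide them into $n$ groups of size $m$, and draw $h_j$ uniformly and independently from the $j$th group. This sequence is $m^{-1/2}$-hidden and has margin at least $(1-\delta)n^{-1/2}$, which proves the claim.

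Now let $q>2$, and suppose that $M(n_0)<n_0^{-1/q}$ for some $n_0\ge2$. Choose $\kappa\in(1/q,\frac12)$ with $M(n_0)\le n_0^{-\kappa}$. Lemma 3.2 and monotonicity give a constant $C$ such that
$$M(j)<Cj^{-\kappa}\qquad\forall j\ge1. \tag{5}$$
We shall derive a contradiction from Theorem 2.1(a).

Let $a(k)$ be the supremum of $\mathbb E\|d_1+\dots+d_k\|$ over all martingale difference sequences in $B^*$. This function is non-decreasing, $a(k)\ge1$, and $a(nk)\le n\,a(k)$. By Doob's inequality, the partial sums reach norm $2a(k)$ with probability at most $\frac12$, and they overshoot this level by at most $1$. Restarting the sum each time this happens gives $\Pr(\|\sum d_j\|>3t\,a(k))\le2^{-t}$ for $t=1,2,\dots$. Consequently, for an absolute constant $C_0$,
$$\mathbb E\|d_1+\dots+d_k\|^2\le C_0\,a(k)^2. \tag{6}$$

Fix $n$, and let $k$ run through any sequence along which $a(k)/\sqrt k\to\infty$. Split a difference sequence of length $nk$ into consecutive groups of length $k$, with sums $S_1,\dots,S_n$. Put
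$$N_i=\max\{\|S_i\|,a(k)\},\qquad h_i=S_i/N_i,\qquad Q=\max_{y\in B}\sum_{i=1}^n\max\{\langle h_i,y\rangle,0\}^2.$$
If $y\in B$ is determined before group $i$ starts, orthogonality of scalar martingale differences gives $\mathbb E\langle S_i,y\rangle^2\le k$. So $(h_i)$ is $(\sqrt k/a(k))$-hidden.

By (5), with probability tending to one, every $j$-element subsequence has margin at most $Cj^{-\kappa}$, for all $j\le n$. In that event the $j$th largest of the numbers $\langle h_i,y\rangle$ is at most $Cj^{-\kappa}$ for every $y\in B$. Since $Q\le n$ always, $\mathbb EQ\le C_1n^{1-2\kappa}+o(1)$ uniformly over the difference sequences.

By Cauchy–Schwarz, $\|\sum S_i\|\le(\sum N_i^2)^{1/2}Q^{1/2}$. Taking expectations, and using Cauchy–Schwarz once more together with (6), we obtain
$$\limsup_k\ a(nk)/a(k)\le C_2\,n^{1-\kappa}, \tag{7}$$
where $C_2$ does not depend on $n$.

Choose $\gamma$ with $1-\kappa<\gamma<1-1/q$, and then $n\ge2$ with $C_2n^{1-\kappa}<n^\gamma$. Suppose that $b_i=a(n^i)/n^{i\gamma}$ is unbounded, and consider the indices $i$ for which $b_{i+1}$ exceeds all earlier terms. Along these indices $b_i\ge b_{i+1}/n\to\infty$, so (7) applies to $k=n^i$. But $b_{i+1}>b_i$ means that $a(nk)>n^\gamma a(k)$, which contradicts (7).

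Hence $a(k)=O(k^\gamma)$. By (6) and Theorem 2.1(a), $q\le1/(1-\gamma)<q$, which is impossible. □

**Proof of Theorem 3.1.** Part (b) follows from Lemmas 3.1 and 3.3.

As to (a), take $\omega$ from (3), fix $\varepsilon>0$ and let $A_0=B$. Let $z^k$ minimize $\omega$ on $A_{k-1}$, let $g^k$ be the sum of the two slopes reported at $z^k$, and put
$$A_k=\{z\in A_{k-1}\mid\langle g^k,z-z^k\rangle\le-\varepsilon\}.$$
If $A_k\ne\emptyset$, then $\|z^{k+1}-z^k\|\ge\varepsilon/2$, and the midpoint of these two points lies in $A_{k-1}$. By (3), $\omega(z^{k+1})\ge\omega(z^k)+2c(\varepsilon/2)^r$. So $A_k$ is empty after $O(\varepsilon^{-r})$ iterations, and the best trial point is then $\varepsilon$-optimal. □

Part (a) is a standard level method, and its rate is known from mirror descent (Nemirovski and Yudin, 1983; Srebro et al., 2011). Lower bounds of the form (b) are classical for $\ell_p$ spaces. For general spaces, Srebro et al. proved optimality in the *online* problem, where the objective may change at every step. For a fixed objective, the lower bounds in Sridharan (2012) rest on independent rather than martingale sums, and these can behave quite differently (Pisier, 2016). The staggered cuts in Lemma 3.1 follow Nemirovski (1994), and the use of submultiplicativity is in the spirit of Maurey and Pisier (1976).

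## 4. Cross Decomposition

We now allow general requests. The idea is most easily seen when the program, and hence its optimum, is random. Let the blocks alternately announce the conditional expectation of the optimum, given their own data and the earlier announcements. By Jensen's inequality, each block does at least as well on average at its own announcements as at the optimum. What remains is the distance between the average announcements of the two blocks. This is a sum of every second difference of a martingale, divided by $T/2$, and it is controlled by (4).

To obtain a deterministic procedure, fix an even $T$. For $0\le k\le T$, $p\in Z^*$ and $s\in Z$, define
$$V_k(p,s)=\sup\ \mathbb E\Big[\,\Big\|s+\sum_{j=k+1}^T(-1)^jy_j\Big\|-\langle p,y_{T+1}\rangle\Big], \tag{8}$$
where the supremum is over all martingales $y_{k+1},\dots,y_{T+1}$ with values in $B$. The function $V_k$ is convex and does not depend on the blocks. Furthermore,
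$$V_T(p,s)=\|p\|+\|s\|,\qquad V_0(0,0)\le\beta_T. \tag{9}$$
The inequality holds because $\sum_{j\le T}(-1)^jy_j=\sum_{j\text{ even}}(y_j-y_{j-1})$ is the average of two of the sums in (4).

**Lemma 4.1.** *Let $f$ be admissible and $1\le k\le T$. For all $p$ and $s$,*
$$\min_{z\in B,\ g\in B^*}\big\{f(z)+f^*(g)+V_k\big(p+g,\ s+(-1)^kz\big)\big\}\le V_{k-1}(p,s). \tag{10}$$

**Proof.** The laws of the martingales in (8) form a convex set $\mathcal M$. For $\nu\in\mathcal M$, let $\bar y$ be the common mean of the $y_j$, and put
$$\Lambda(z,g;\nu)=f(z)+f^*(g)-\langle p+g,\bar y\rangle+\mathbb E_\nu\Big\|s+(-1)^kz+\sum_{j=k+1}^T(-1)^jy_j\Big\|.$$
This function is affine in $\nu$. It is convex and norm continuous in $(z,g)$, and hence weakly lower semi-continuous on the weakly compact set $B\times B^*$. By Theorem 2.1(c), the left-hand side of (10) equals $\sup_\nu\min_{z,g}\Lambda$.

Given $\nu$, take $z=\bar y$, and take $g$ as in (1). Then $f(z)+f^*(g)-\langle g,\bar y\rangle=0$. What remains of $\Lambda$ is the expression in (8), with $k-1$ in place of $k$, for the martingale $\bar y,y_{k+1},\dots,y_{T+1}$. It is therefore at most $V_{k-1}(p,s)$. □

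The convex program in (10) involves one block only. It joins the primal subprogram $f(z)$ and the dual subprogram $f^*(g)$ of that block through a price function on quantities and prices together.

**Cross Decomposition Procedure.**

*Step 0. Initialization phase.* $k:=1$; $p:=0$; $s:=0$.

*Step 1. Subprogram phase.* Let $f:=f_1$ if $k$ is odd, and $f:=f_2$ otherwise. Choose $\varepsilon^k\ge0$. Request a point $z^k\in B$, its value $v^k=f(z^k)$, and a cut $\langle g^k,\cdot\rangle-c^k\le f$ with $g^k\in B^*$, such that
$$v^k+c^k+V_k\big(p+g^k,\ s+(-1)^kz^k\big)\le V_{k-1}(p,s)+\varepsilon^k. \tag{11}$$

*Step 2. Updating phase.* $p:=p+g^k$; $s:=s+(-1)^kz^k$. If $k<T$, then $k:=k+1$ and return to Step 1.

*Step 3. Optimality verification.* Output
$$\bar z=\frac2T\sum_{k\text{ odd}}z^k,\qquad \mathrm{UB}=\frac2T\Big(\sum_kv^k+\|s\|\Big),\qquad \mathrm{LB}=-\frac2T\Big(\sum_kc^k+\|p\|\Big).$$

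By Lemma 4.1, with $c^k=f^*(g^k)$, Step 1 is a request with $K=1$, even if $\varepsilon^k=0$.

**Theorem 4.1** (Convergence without a master program). *For every reflexive $Z$, all admissible blocks and every even $T$,*
$$\mathrm{LB}\le\min_B(f_1+f_2)\le f_1(\bar z)+f_2(\bar z)\le\mathrm{UB},$$
$$\mathrm{UB}-\mathrm{LB}\le\frac2T\Big(V_0(0,0)+\sum_k\varepsilon^k\Big)\le\frac2T\Big(\beta_T+\sum_k\varepsilon^k\Big).$$

**Proof.** Adding all cuts gives, for every $z\in B$,
$$\tfrac T2\big(f_1(z)+f_2(z)\big)\ge\langle p,z\rangle-\sum_kc^k\ge\tfrac T2\,\mathrm{LB}.$$
The average of the points reported by block 2 is $\bar z+2s/T$. Convexity of both blocks and the Lipschitz property of $f_2$ therefore give $f_1(\bar z)+f_2(\bar z)\le\mathrm{UB}$. Finally, summing (11) over $k$ yields
$$\sum_k(v^k+c^k)+V_T(p,s)\le V_0(0,0)+\sum_k\varepsilon^k,$$
and (9) completes the proof. □

We add three comments.

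- No cuts or columns are retained. Running sums suffice, and the inaccuracies enter only through their average.
- The same bound, per block, holds for $\min f_0(z_1,\dots,z_N)+\sum_{i=1}^Nf_i(z_i)$, where $f_0$ is convex on $B^N$ and 1-Lipschitz in each argument. Keep one pair $(p_i,s_i)$ for each $i$. In odd rounds the blocks $1,\dots,N$ satisfy (11) in parallel. In even rounds block 0 does so, with $\sum_iV_k$ as its price function. Lemma 4.1 holds for that block with $\nu$ an $N$-tuple of laws. With exact reports, summation then gives a gap of at most $2N\beta_T/T$.
- The functions $V_k$ are defined by a supremum. No claim is made about the cost of evaluating them.

We turn to optimality. Let $Z^m$ be the space of $m$ equally likely *scenarios*, with $\|y\|^2=\frac1m\sum_i\|y_i\|^2$. Its dual is $(Z^*)^m$ under the pairing $\frac1m\sum_i\langle g_i,y_i\rangle$. Applying (4) to each scenario shows that $\beta_T(Z^m)=\beta_T(Z)$. So the error $2\beta_T(Z)/T$ is attainable in $Z^m$ for every $m$.

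**Theorem 4.2** (Optimality). *Let $T$ be even and $K\ge1$. For all sufficiently large $m$, depending on $Z$, $T$ and $K$, every procedure with $T$ rounds in $Z^m$ has worst-case error at least $\beta_T(Z)/(5T)$.*

The proof requires a martingale that oscillates between two fixed levels.

**Lemma 4.2.** *There are a $Z^*$-valued martingale $\gamma_1,\dots,\gamma_{2T}$, a $Z$-valued random vector $\zeta$ and a number $\theta\ge0.225\,\beta_T/T$ such that $\|\gamma_j\|_{L_2}\le1$, $\|\zeta\|_{L_2}\le1$ and*
$$\mathbb E\langle\gamma_j,\zeta\rangle=\begin{cases}0&\text{if } j\text{ is odd},\\ \theta&\text{if } j\text{ is even}.\end{cases}$$

**Proof.** Choose a martingale with $\|y_T\|_{L_2}=1$, and signs for which the left-hand side of (4) is at least $0.9\beta_T$. Multiplying the martingale by an independent random sign, we may assume that it has mean zero. Let $(\mathcal F_k)$ be its filtration, with $\mathcal F_0$ trivial.

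Let $\psi\in L_2(Z^*)$ be a unit vector that norms the sum in (4). Put $\psi_k=\mathbb E[\psi\mid\mathcal F_k]$ and
$$a_k=\mathbb E\langle\psi_k-\psi_{k-1},y_T\rangle=\mathbb E\langle\psi,y_k-y_{k-1}\rangle.$$
Then $b=\sum_k|a_k|\ge0.9\beta_T$.

Let $u$ be an independent uniform variable on $[0,1)$, and put
$$\alpha(t)=\mathbb E\langle\psi_{\lfloor t+u\rfloor},y_T\rangle,\qquad0\le t\le T.$$
This function is linear with slope $a_k$ on $[k-1,k]$. Let $\theta=b/(4T)$. Since $\sum_k\lfloor|a_k|/(2\theta)\rfloor\ge2T-T=T$, there are times
$$s_1<t_1\le s_2<t_2\le\dots\le s_T<t_T\quad\text{with}\quad|\alpha(t_i)-\alpha(s_i)|=2\theta.$$

We now define two clocks. Put $(\tau^+_{2i-1},\tau^-_{2i-1})=(s_i,s_i)$. Let $(\tau^+_{2i},\tau^-_{2i})$ be $(t_i,s_i)$ or $(s_i,t_i)$, whichever gives $\alpha(\tau^+_{2i})-\alpha(\tau^-_{2i})=2\theta$. Both clocks are non-decreasing. With a further independent random sign $\xi$, put
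$$\gamma_j=\psi_{\lfloor\tau_j^\xi+u\rfloor},\qquad\zeta=\xi\,y_T.$$
Given $(u,\xi)$, the sequence $(\gamma_j)$ is $(\psi_k)$ sampled at non-decreasing deterministic times. So it is a martingale when $(u,\xi)$ is revealed at the start. The norm bounds are clear, and $\mathbb E\langle\gamma_j,\zeta\rangle=\frac12\big(\alpha(\tau_j^+)-\alpha(\tau_j^-)\big)$ has the required values. Only finitely many times are used, so $u$ may be replaced by a variable with finitely many values. □

**Proof of Theorem 4.2.** Take $m$ independent copies of the objects in Lemma 4.2, one for each scenario, and let $(\mathcal G_j)$ be their joint filtration. With $\lambda=0.99$, put
$$g_j=\lambda(\gamma_j^1,\dots,\gamma_j^m),\qquad z^*=\lambda(\zeta^1,\dots,\zeta^m).$$
Fix $\delta>0$. With $j$ ranging over $1,\dots,T+1$, define
$$f_1(y)=\max_{j\text{ odd}}\{\langle g_j,y\rangle-j\delta\},\qquad f_2(y)=\max_{j\text{ even}}\{-\langle g_j,y\rangle-j\delta\}.$$
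By the law of large numbers, the following holds with probability tending to one as $m\to\infty$: the vectors $z^*$ and $g_j$ have norm at most 1, and each $\langle g_j,z^*\rangle$ is within $\delta$ of its mean. In that event the blocks are admissible and
$$f_1(z^*)+f_2(z^*)\le-\lambda^2\theta+2\delta. \tag{12}$$

Given a procedure, consider the auxiliary run in which the block addressed in round $t$ is truncated to its pieces $j\le t$. The request is answered by a fixed choice of a report that is valid for the truncated function. Such a report exists as long as $g_1,\dots,g_t$ have norm at most 1. If this fails, we stop the run and take all remaining points to be $0$. The points reported in round $t$ are then $\mathcal G_t$-measurable, and the output $\hat y$ is $\mathcal G_T$-measurable.

Let $y$ be any $\mathcal G_t$-measurable point of the unit ball, and let $j>t$. Given $\mathcal G_t$, the terms of
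$$\langle g_j-g_t,y\rangle=\frac\lambda m\sum_{i=1}^m\langle\gamma_j^i-\gamma_t^i,y_i\rangle$$
are independent with mean zero. Let $R$ be the largest value of any $\|\gamma_j\|$, which does not depend on $m$. Then
$$\mathbb E\langle g_j-g_t,y\rangle^2\le\frac{4R^2}{m^2}\,\mathbb E\sum_i\|y_i\|^2\le\frac{4R^2}m.$$
At most $KT+1$ points occur in the run. By Chebyshev's inequality, with probability tending to one uniformly over all procedures,
$$|\langle g_j-g_t,y\rangle|\le\delta\qquad\forall j>t \tag{13}$$
holds for every point $y$ reported in any round $t$, and also for $y=\hat y$ with $t=T$.

Consider an outcome for which all these events occur. By (13), no piece $j>t$ of the addressed block exceeds piece $t$ at a point reported in round $t$. So the reported values are those of the full block. The reported function $\phi$ lies below the truncated block, and hence below the full one. Every report is therefore valid, and the auxiliary run is a true run.

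Using piece $T+1$ of $f_1$, piece $T$ of $f_2$ and (13), we find
$$f_1(\hat y)+f_2(\hat y)\ge\langle g_{T+1}-g_T,\hat y\rangle-(2T+1)\delta\ge-(2T+2)\delta.$$
Together with (12), this shows that the error is at least $\lambda^2\theta-(2T+4)\delta$. For small $\delta$ this exceeds $0.21\,\beta_T/T$. □

The proof gives one distribution of programs on which every deterministic procedure fails with probability close to one. Hence randomized procedures are subject to the same bound.

In Hilbert space, where $\beta_T=1$, the rate $1/T$ is known for Douglas–Rachford splitting (He and Yuan, 2012). Matching lower bounds, obtained by dividing a chain of cuts between two blocks, are due to Arjevani and Shamir (2015) and Woodworth and Srebro (2016). The $1/T$ analysis of Nemirovski (2004) needs bounded strongly convex functions on both $B$ and $B^*$. These exist only if $Z$ is isomorphic to a Hilbert space (Kwapień, 1972). Sherman (2017) overcame this obstacle for the pair $\ell_1,\ell_\infty$, up to a logarithm of the dimension, by a joint regularizer in the primal and dual variables. His regularizer is the closest precursor of the price functions in (10).

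The exchange of conditional expectations is the agreement protocol of Geanakoplos and Polemarchakis (1982), whose speed for scalars was analysed by Aaronson (2005). The conversion of a martingale inequality into an algorithm, through functions like (8), goes back to the method of Burkholder (1984). It was used with UMD spaces in online learning by Foster et al. (2017).

## 5. Symmetry between decomposition methods

We can now compare a space with its dual.

**Theorem 5.1** (Symmetry and the rate $1/T$). *Let $Z$ be reflexive, let $K$ be fixed, and let $T$ range over the even numbers.*

(a) *$\beta_T(Z)=\beta_T(Z^*)$. The supremum over $m$ of the optimal worst-case error after $T$ rounds lies between $\beta_T/(5T)$ and $2\beta_T/T$, both for $Z^m$ and for $(Z^*)^m$.*

(b) *An error $O(1/T)$ is attainable in $Z^m$, with a constant independent of $m$, if and only if $Z$ is UMD.*

(c) *If $Z$ is an infinite dimensional UMD space, then the optimal worst-case error in $Z$ itself is of exact order $1/T$.*

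**Proof.** Let $E_k$ denote conditional expectation at time $k$, with $E_0=0$. The constant $\beta_T(Z)$ is the supremum of the norms of the operators $\sum_k\sigma_k(E_k-E_{k-1})$ on $L_2(Z)$. The adjoint of such an operator is given by the same formula on $L_2(Z^*)$. Hence $\beta_T(Z)=\beta_T(Z^*)$. The rest of (a), and (b), follow from Theorems 4.1 and 4.2.

For (c), only the lower bound remains. By Theorem 2.1(b) applied to $Z^*$, there is a linear contraction $A$ from $Z$ onto Euclidean $\mathbb R^m$ such that $A(B)$ contains $0.99$ times the unit ball. Repeat the proof of Theorem 4.2 for the base space $\mathbb R$, which has $\beta_T=1$, with the blocks $f_i\circ A$. Estimate (13) applies to the images under $A$ of the reported points and of the output. In (12), use a preimage in $B$ of $0.99z^*$. For small $\delta$ the error still exceeds $1/(5T)$. □

The rate of the Cross Decomposition Procedure is always at least as good as the *product* of the two rates in Theorem 3.1(a).

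**Theorem 5.2** (Addition of exponents). *If $r>q(Z)$ and $r'>q(Z^*)$, then the Cross Decomposition Procedure with $\varepsilon^k=0$ has gap $O(T^{-1/r-1/r'})$.*

**Proof.** Let $y$ be a random vector with mean $\bar y$. Apply (3) to $y$ and $\bar y$, and take expectations. Jensen's inequality gives
$$\mathbb E\omega(y)-\omega(\bar y)\ge2c\,\mathbb E\|y-\bar y\|^r.$$
Hence $\sum_{j\ge2}\mathbb E\|y_j-y_{j-1}\|^r$ is uniformly bounded over all martingales in $B$. The same holds in $B^*$ with exponent $r'$.

Given a martingale in $B$, let the random vector $\psi\in B^*$ norm $\sum_{j\le T}(-1)^jy_j$, and let $\psi_j$ be its conditional expectations. By Hölder's inequality,
$$\mathbb E\Big\|\sum_{j\le T}(-1)^jy_j\Big\|=\sum_{j\text{ even}}\mathbb E\langle\psi_j-\psi_{j-1},y_j-y_{j-1}\rangle=O\big(T^{1-1/r-1/r'}\big).$$
This bounds $V_0(0,0)$, and Theorem 4.1 applies. □

The following table lists the optimal exponents $e$ in the error $T^{-e+o(1)}$, for $2\le p<\infty$ and $1/p+1/p'=1$. The spaces are infinite dimensional and UMD, with $q(L_p)=p$ and $q(L_{p'})=2$.

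| Resource space | Variable | Constraint | Cross |
|---|---|---|---|
| $L_p$ | $1/p$ | $1/2$ | $1$ |
| $L_{p'}$ | $1/2$ | $1/p$ | $1$ |
| $L_p\oplus L_{p'}$ | $1/p$ | $1/p$ | $1$ |

The UMD condition is not automatic. Bourgain (1983) constructed a superreflexive lattice that is not UMD. For such a space both pure methods converge at polynomial rates, but no procedure attains the rate $1/T$ uniformly in the number of scenarios.

Theorem 4.1 is also informative in finite dimension. The martingales in (8) are bounded, so $V_0(0,0)$ is at most the $L_p$ version of the constant in (4), for any $p$. For $p\ge2$ that constant is $O(p)$ in $\ell_p$ (Burkholder, 1984) and in the Schatten class $S_p$ (Randrianantoanina, 2002). Taking $p=2+\ln n$ and using duality, we obtain a gap $O((\log n)/T)$ for the $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^n$, and for the nuclear and spectral norms on $n\times n$ matrices.

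Finally, the procedure of Section 4 shares its use of running sums with the methods of Kornai and Lipták (1965) and Holmberg (1992). Those methods feed the averages directly into the subprograms. They are forms of fictitious play, which can converge very slowly (Abernethy et al., 2026). When the sums are instead passed through the price functions (8), no master program is needed. By Theorem 4.2, a master program could not improve the worst-case error over all numbers of scenarios by more than a factor of ten.
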